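\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}

\title{A Resampled Ville Inequality with Applications to Reference-Null Calibration: Three Trajectories Suffice at Every Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reference-null calibration sets the threshold of a sequential detector from null trajectories. At level $\alpha$ and horizon $T$ it consumes about $T/\alpha$ null observations, which is prohibitive for small $\alpha$ unless the null law can be simulated. We show that $3T$ observations suffice, for every level, every detector and every unknown i.i.d.\ null law. The resulting boundary controls type-I error in finite samples. It also competes, up to a universal constant factor in the level, with an oracle threshold calibrated to the mixture of the pre- and post-change laws. The order $T$ is optimal among all monitoring rules, while boundaries fixed before monitoring need order $T/\alpha$. The main tool is a new maximal inequality. Replace the unobserved coordinates in a Doob martingale by draws without replacement from a reference sample of size $N>T$. The resulting process is not a martingale, yet it obeys Ville's inequality up to a factor that depends neither on the test nor on its level. Applications include a Monte Carlo implementation and horizon-free monitoring with no reference data for detectors of limited memory.
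\end{abstract}

\noindent\textbf{Keywords:} reference-null calibration; Ville's inequality; anytime-valid inference; composite null; stochastic curtailment; permutation tests; sample complexity.

\section{Introduction}

A sequential detector turns a data stream into a statistic and raises an alarm when the statistic crosses a boundary. The statistic may be a likelihood ratio, a kernel discrepancy or the output of a trained model. In each case the boundary must keep false alarms rare while the stream is inspected continuously. For an e-process $(M_t)$, Ville's inequality
\[
\PP_0\Bigl(\sup_t M_t\ge 1/\alpha\Bigr)\le\alpha
\]
supplies such a boundary \citep{ramdas2023}. This boundary can be conservative, and it is unavailable for a general statistic.

\citet{ding2026} calibrate the boundary by an order statistic of the path maxima of $B$ independent null trajectories. Their threshold is finite only if $B\ge1/\alpha-1$. For conformal martingales this is a computational cost, because the null law is pivotal and can be simulated. When the null law is unknown, it is a cost in data. With $T=10^3$ and $\alpha=10^{-6}$, about $10^9$ null observations are required. Those authors list composite nulls without a pivotal reduction, and the reuse of calibration data across monitoring problems, as open directions.

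Several lines of work bear on this question. Sharper thresholds can be obtained from shape constraints, overshoot corrections or an exact form of Ville's inequality \citep{blierwong2024,fischer2026,delapena2026}. These use a known null law or work with the least favorable member of a null class. Conformal martingales are distribution-free and can have first-order optimal delay \citep{vovk2003,bhattacharyya2026}, but they prescribe the statistic to be monitored. Resampling a reference set applies to general statistics \citep{gandy2013,cobb2022}, with asymptotic or empirical justification.

Closest to our method is stochastic curtailment, which monitors the conditional null probability that a fixed-sample test will reject \citep{lan1982}. \citet{koning2025} develop this into a general construction of anytime-valid tests. For a composite null they take an infimum over null laws, and they note that applying it to a single terminal test often gives a trivial procedure. \citet{holmes2026} impute the future observations, also with estimated nuisance parameters and in bootstrap tests, and tune the stopping threshold by simulation. The idea of completing the data is due to these works. To our knowledge, no finite-sample bound has been available for an arbitrary test when the completions come from a finite sample of an unknown law.

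In this paper we prove such a bound and use it to determine how much null data calibration requires. There are three contributions.

\begin{enumerate}
\item We prove Doob and Ville inequalities for resampled completions (Theorems~\ref{thm:doob} and~\ref{thm:ville}). The error is multiplicative in the level, so the reference sample need not grow as $\alpha\to0$. The requirement $N>T$ is sharp up to two observations.

\item We calibrate an arbitrary detector from $3T$ null observations, with finite-sample validity and an oracle inequality (Corollary~\ref{cor:main}). No assumption is made on the sample space, the statistic or the distributions.

\item We prove a matching lower bound (Theorem~\ref{thm:lower}). Competing with the oracle at a constant price needs order $T$ reference observations. It needs order $T/\alpha$ if the boundary is fixed in advance, as in \citet{ding2026}.
\end{enumerate}

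Section~\ref{sec:ville} gives the maximal inequalities, and Section~\ref{sec:cal} constructs the boundary. Section~\ref{sec:power} treats power and lower bounds. Section~\ref{sec:app} contains applications, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{A Ville Inequality for Resampled Completions}\label{sec:ville}

\subsection{The resampled Doob process}

Let the stream $X_1,\dots,X_T$ and the reference sample $Y_1,\dots,Y_N$ be i.i.d.\ with law $P$ on an arbitrary measurable space, and let $N>T$. Write $[T]=\{1,\dots,T\}$ and $X=X_{1:T}$. For $f\in L^2(P^T)$, the Doob martingale
\[
M_t:=\EE[f(X)\mid X_{1:t}]
\]
depends on the unknown $P$. Its resampled version is
\begin{equation}\label{eq:Mhat}
\widehat M_t:=\operatorname*{avg}_{i_{t+1},\dots,i_T}
f(X_1,\dots,X_t,Y_{i_{t+1}},\dots,Y_{i_T}),\qquad 0\le t\le T,
\end{equation}
where the average runs over ordered tuples of distinct indices in $[N]$. This process can be computed from the data, and $\widehat M_T=f(X)$. Put
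\[
r:=\frac{TN}{(N-T)^2}.
\]

\begin{theorem}[Resampled Doob inequality]\label{thm:doob}
For every $P$ and every $f\in L^2(P^T)$,
\[
\EE\max_{0\le t\le T}(\widehat M_t-M_t)^2\le 4r\,\Var f(X).
\]
\end{theorem}

\begin{remark}
The function $f$ need not be symmetric or smooth, and no logarithm is paid for the maximum over time. The order $T/N$ is attained: if $f(x)=\sum_i g(x_i)$, then $\EE(\widehat M_0-M_0)^2=(T/N)\Var f(X)$. Sampling without replacement is essential. If $P$ is continuous on $\mathbb R$, the indicator of a tie has mean zero, yet completions drawn with replacement contain ties with high probability when $N=o(T^2)$.
\end{remark}

\subsection{Anytime validity under an unknown null}

For $\theta\in(0,1]$ define
\[
K(r,\theta):=\left(\frac{\sqrt r+\sqrt{r+4\theta}}{2\theta}\right)^2 .
\]

\begin{theorem}[Resampled Ville inequality]\label{thm:ville}
For every $P$, every measurable $f$ with values in $[0,1]$, and every $\theta\in(0,1]$,
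\[
\PP\Bigl(\max_{0\le t\le T}\widehat M_t\ge\theta\Bigr)\le K(r,\theta)\,\EE f(X).
\]
\end{theorem}

\begin{remark}
As $N/T\to\infty$, the constant tends to $1/\theta$, which is the bound of \citet{lan1982} for a known null. For $N=2T$ and $\theta=1/2$ it equals $6+4\sqrt2<11.66$. Thus, for any valid fixed-sample $p$-value, twelve times its median over completions is an anytime-valid $p$-value. This holds far below the level $1/N$, where the reference sample cannot estimate general rejection probabilities to within a constant factor.
\end{remark}

With fewer than $T-1$ reference observations, no method can follow the Doob martingale of a general test.

\begin{proposition}[Necessity of one reference trajectory]\label{prop:one}
Let $N\le T-2$ and $a,\delta>0$. There are a family of null laws and a test $f$, of size at most $a$ under each of them, with the following property. For every sequential rule of level $\alpha$ over the family, there are a null law $P$ and an alternative law for $X_1$ under which $M_1\ge1-\delta$ almost surely, but the rule rejects by time $1$ with probability at most $\alpha$. Here $M_1$ is computed under $P$, and the reference sample is drawn from $P$.
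\end{proposition}

\section{Reference-Null Calibration without a Pivotal Null Law}\label{sec:cal}

A \emph{detector} is any sequence of measurable statistics $S_t=S_t(x_1,\dots,x_t)$. Let
\[
Z_t:=\max_{1\le s\le t}S_s .
\]
The value $-\infty$ is allowed for $S_t$, provided $Z_T$ is finite. The detector need not be an e-process.

Split the reference sample into a block $Y^0$ of size $N_0\ge1$ and a block $Y$ of size $N_1>T$. Put $m=T+N_0$. For a pool $w=(w_1,\dots,w_m)$ and $a\in(0,1)$, define
\[
\mu_w(c):=\operatorname*{avg}_{i_1,\dots,i_T}\mathbf 1\{Z_T(w_{i_1},\dots,w_{i_T})>c\},
\qquad
q_a(w):=\min\{c:\mu_w(c)\le a\}.
\]
The average again runs over distinct indices. Thus $q_a(w)$ is a permutation critical value, and it is symmetric in $w$.

Offline, one would compare $Z_T$ with $q_a(Y^0,X)$. At time $t$ part of this pool is missing, and we fill it from $Y$. For $\theta\in(0,1)$, let $\widehat c_t$ be the smallest $c$ such that
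\begin{equation}\label{eq:boundary}
q_a(Y^0,X_{1:t},Y_I)\le c
\end{equation}
holds for at least a fraction $\theta$ of the subsets $I\subset[N_1]$ of size $T-t$. The alarm time is
\[
\nu:=\inf\{1\le t\le T:Z_t>\widehat c_t\},\qquad \inf\varnothing=\infty .
\]

\begin{theorem}[Finite-sample validity]\label{thm:valid}
Suppose that the reference sample and the stream are i.i.d.\ with any law $P$. Then, for every detector,
\[
\PP(\nu\le T)\le K(r,\theta)\,a,\qquad r=\frac{TN_1}{(N_1-T)^2}.
\]
\end{theorem}

\begin{remark}
The detector is left unchanged, as in \citet{ding2026}. The difference is that the observed stream enters its own calibration pool. A rare observation that the reference sample missed therefore raises the boundary when it arrives. The bound extends to mixtures of i.i.d.\ laws by conditioning.
\end{remark}

\section{Power and Sample-Complexity Analysis}\label{sec:power}

\subsection{An oracle benchmark}

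Under $\PP_\tau$, the reference sample and $X_1,\dots,X_\tau$ have law $P$, later observations have law $Q$, and all are independent. Define
\[
F_P(c):=P^T(Z_T>c),\qquad P_\varepsilon:=(1-\varepsilon)P+\varepsilon Q .
\]
Our benchmark is a threshold $c$ at which $F_{P_\varepsilon}(c)$ is small, where $\varepsilon$ is the fraction of post-change observations in the pool. The law $P_\varepsilon$ is itself a null law: it scatters the post-change observations over time. Theorem~\ref{thm:lower}(c) shows that the contamination cannot be dropped.

\begin{theorem}[Oracle inequality for the boundary]\label{thm:power}
Let $0\le\tau\le t\le T$ and $c\in\mathbb R$. Put $\varepsilon=(t-\tau)/m$ and $\overline F=(1+T/N_0)F_{P_\varepsilon}(c)$. For every detector and all $P,Q$,
\begin{equation}\label{eq:power1}
\PP_\tau(\widehat c_t>c)\le\frac{\overline F}{(1-\theta)a}.
\end{equation}
If $\overline F<a$, then also
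\begin{equation}\label{eq:power2}
\PP_\tau(\widehat c_t>c)\le\frac{T}{m}\,\frac{\overline F}{(1-\theta)(a-\overline F)^2}.
\end{equation}
\end{theorem}

\begin{corollary}[Three trajectories suffice]\label{cor:main}
Take $N_0=T$, $N_1=2T$, $\theta=1/2$ and $a=\alpha/12$, where $\alpha\in(0,1)$. For every detector, $\PP(\nu\le T)\le\alpha$ under every i.i.d.\ null law. Moreover, for all $P,Q,c$ and $0\le\tau<t\le T$,
\begin{equation}\label{eq:main}
\PP_\tau(Z_t>c,\ \nu>t)\le\frac{48\,F_{P_\varepsilon}(c)}{\alpha},
\qquad \varepsilon=\frac{t-\tau}{2T}.
\end{equation}
\end{corollary}

\begin{remark}
The event in \eqref{eq:main} is that the oracle threshold has been crossed while our rule is still silent. So \eqref{eq:main} transfers power and high-probability delay bounds from the oracle to $\nu$.

The constant factor disappears when reference data are plentiful. Fix $\alpha$, let $N_0/T$ and $N_1/T$ tend to infinity, and take $\theta=1-\sqrt{T/m}$ and $a=\alpha/K(r,\theta)$. Then $a\to\alpha$. For each fixed $\delta>0$, \eqref{eq:power2} tends to zero uniformly over all detectors, laws and thresholds with $F_{P_\varepsilon}(c)\le(1-\delta)\alpha$.
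\end{remark}

\subsection{Lower bounds on the reference sample size}

A \emph{monitoring rule} is any stopping time based on $N$ reference observations, the stream and independent randomization. It may depend on the detector. It has \emph{level} $\alpha$ if $\PP(\nu\le T)\le\alpha$ under every i.i.d.\ null law. It has \emph{price} $\kappa\ge1$ if, for all $P,Q,c$ and $0\le\tau<t\le T$,
\begin{equation}\label{eq:price}
F_{P_\varepsilon}(c)\le\frac\alpha\kappa
\quad\Longrightarrow\quad
\PP_\tau(Z_t>c,\ \nu>t)\le\frac14,
\qquad \varepsilon=\frac{t-\tau}{2T}.
\end{equation}
Corollary~\ref{cor:main} gives level $\alpha$ and price $192$ with $N=3T$.

\begin{theorem}[Sample complexity of calibration]\label{thm:lower}
Fix $N$, $T$, $\alpha\le1/6$ and $\kappa\ge1$. Put $n=\lceil\log_2(e\kappa/\alpha)\rceil$, and assume $n^2\le2T$. In each case below, there is a detector on a finite sample space for which a rule of level $\alpha$ and price $\kappa$ can exist only if the stated bound holds.
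\begin{enumerate}
\item[(a)] For arbitrary rules, $N\ge T/(12\kappa)-n$.
\item[(b)] For rules $\nu=\inf\{t:S_t>b_t\}$ whose boundary depends only on the reference sample and the randomization, $N\ge T/(4\alpha)-T$.
\item[(c)] For arbitrary rules, if \eqref{eq:price} is required with $\varepsilon=0$, then $N\ge T/(4\alpha)-T$.
\end{enumerate}
\end{theorem}

\begin{remark}
For any fixed $\kappa\ge192$, the sample complexity is therefore $\Theta(T)$ as $T\to\infty$, uniformly over $\log(1/\alpha)=o(\sqrt T)$. Part (b) covers the rule of \citet{ding2026} with any boundary template. It also covers every bootstrap threshold computed before monitoring. The saving of a factor $1/\alpha$ thus requires a boundary that responds to the stream.
\end{remark}

\section{Implementation and Applications}\label{sec:app}

\subsection{Monte Carlo implementation}

The averages in Section~\ref{sec:cal} have exponentially many terms. Algorithm~\ref{alg} replaces them by $O(\alpha^{-1}\log(T/\alpha))$ runs of the detector per time step.

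\begin{algorithm}[t]
\caption{Resampled calibration from $3T$ reference observations}\label{alg}
\begin{algorithmic}[1]
\Require Level $\alpha$, a detector, and reference blocks $Y^0$ and $Y$ of sizes $T$ and $2T$.
\State Set $B\gets\lceil12/\alpha\rceil-1$ and $R\gets\lceil8\log(36T/\alpha)\rceil$.
\For{$t=1,\dots,T$}
\State Observe $X_t$ and update $Z_t$.
\For{$R$ independent rounds}
\State Draw $T-t$ points from $Y$ without replacement and pool them with $Y^0$ and $X_{1:t}$.
\State Draw $B$ independent trajectories of length $T$ from the pool, each without replacement.
\State Cast a vote if $Z_t$ strictly exceeds all $B$ path maxima.
\EndFor
\If{at least $3R/4$ votes were cast at time $t$}
\State \Return $\nu=t$.
\EndIf
\EndFor
\State \Return $\nu=\infty$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Validity and power of the implementation]\label{prop:mc}
Algorithm~\ref{alg} has level $\alpha$ and satisfies \eqref{eq:main} with $96$ in place of $48$.
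\end{proposition}

The same reference sample can serve any number $H$ of streams with a common null law. Running each at level $\alpha/H$ controls the familywise error by a union bound, and the sample size remains $3T$.

\subsection{Detection delay of a CUSUM with an uncalibrated score}

Let $\ell$ be a real-valued score, and consider the window-limited statistic
\[
S_t=\max_{1\le k\le\min(t,L)}\ \sum_{i=t-k+1}^t\ell(X_i),\qquad L^2\le T .
\]

\begin{corollary}[Delay with unknown null law and unknown scale]\label{cor:cusum}
Fix $P,Q,\ell$ and $\delta>0$. Suppose that $\gamma:=\EE_Q\ell>0$ and that, for some $\lambda>0$, we have $\EE_Pe^{\lambda\ell}\le1$ and $A:=\EE_Qe^{\lambda\ell}<\infty$. Let
\[
n=\left\lceil(1+2\delta)\frac{\log(T/\alpha)}{\lambda\gamma}\right\rceil .
\]
If $T/\alpha\to\infty$ with $n\le L$, then the rule of Corollary~\ref{cor:main} satisfies $\PP_\tau(\nu\le\tau+n)\to1$, uniformly in $\tau\le T-n$.
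\end{corollary}

When $\lambda\ell=\log(dQ/dP)$, this is the usual CUSUM rate $\log(T/\alpha)/D_{\mathrm{KL}}(Q\|P)$. The rule uses neither $P$ nor $\lambda$. With $L=\lfloor\sqrt T\rfloor$, the level may be as small as $e^{-o(\sqrt T)}$.

\subsection{Horizon-free monitoring without reference data}

Suppose now that $S_t$ is real-valued and depends only on the observations $X_s$ with $0.9t<s\le t$. The early part of the stream can then serve as the reference sample. Define
\[
n_1=20,\qquad d_k=\lfloor n_k/7\rfloor,\qquad n_{k+1}=n_k+d_k .
\]
Epoch $k$ consists of the times $n_k<t\le n_{k+1}$. In this epoch, apply Corollary~\ref{cor:main} at level $\alpha/\{k(k+1)\}$ with $T=2d_k$. The stream is $X_{n_k-d_k+1:n_{k+1}}$, the reference sample is $X_{1:6d_k}$, and the statistic is set to $-\infty$ during the first $d_k$ steps. Let $\nu$ be the first alarm in any epoch.

\begin{corollary}[Self-calibration over an infinite horizon]\label{cor:free}
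Under every i.i.d.\ law, $\PP(\nu<\infty)\le\alpha$. If $t$ lies in epoch $k$ and $0.9t\le\tau<t$, then for all $P,Q,c$,
\[
\PP_\tau(S_t>c,\ \nu>t)\le\frac{48\,(11\log t)^2}{\alpha}\,
P_\varepsilon^\infty\Bigl(\sup_{s>20}S_s>c\Bigr),
\qquad \varepsilon=\frac{t-\tau}{4d_k}\le\frac{3(t-\tau)}t .
\]
\end{corollary}

For comparison, a separate permutation test at each time, combined by a union bound, must divide $\alpha$ by a factor of order at least $t$ at most times $t$.

\section{Conclusion}\label{sec:conc}

Calibrating an arbitrary detector under an unknown i.i.d.\ null requires a number of null observations proportional to the horizon, and this number does not grow as the level decreases. The reason is that resampling the future changes a Doob martingale only by a drift whose total size is controlled by the variance of the terminal test. For a rare rejection event, that variance is at most the level.

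The results have limitations. The constants are not optimized, and at conventional levels the exact method of \citet{ding2026} is preferable when enough trajectories are available. Our probabilities include the randomness of the reference sample. For an e-process, our boundary need not lie below $1/\alpha$. We report no numerical experiments. The optimal price as a function of $N/T$, dependent null data and misspecified reference samples remain open.

\appendix
\section{Proofs for Section~\ref{sec:ville}}

Let $\mathcal H_t=\sigma(Y_{1:N},X_{1:t})$. Define the drift and its total variation by
\[
\Delta_s:=\widehat M_{s-1}-\EE[\widehat M_s\mid\mathcal H_{s-1}],
\qquad
V:=\sum_{s=1}^T|\Delta_s| .
\]

\begin{lemma}\label{lem:drift}
$\EE V^2\le r\,\Var f(X)$.
\end{lemma}

\begin{proof}
Write $\mathcal R_tg$ for the average \eqref{eq:Mhat} with $g$ in place of $f$. Let $E_s$ integrate out coordinate $s$ under $P$. Since $X_s$ is independent of $\mathcal H_{s-1}$,
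\[
\EE[\widehat M_s\mid\mathcal H_{s-1}]=\mathcal R_s(E_sf)=\mathcal R_{s-1}(E_sf).
\]
The second equality holds because $E_sf$ ignores coordinate $s$, and deleting one entry from a uniform tuple of distinct indices leaves a uniform tuple. Hence $\Delta_s=\mathcal R_{s-1}(f-E_sf)$.

We use the orthogonal decomposition $f=\sum_{S\subset[T]}f_S$ \citep{hoeffding1948,efron1981}. Here $f_S$ depends only on the coordinates in $S$, $E_if_S=0$ for $i\in S$, and $\sum_{S\ne\varnothing}\|f_S\|^2=\Var f(X)$. Then
\[
f-E_sf=\sum_{S\ni s}f_S .
\]
Write each $S\ni s$ as $A\cup C$, where $A\subset[s-1]$ and $s\in C\subset\{s,\dots,T\}$. Let $j=|C|$. Let $\bar f_{A,C}$ be the symmetrization of $f_S$ in the $j$ arguments indexed by $C$, so that $\|\bar f_{A,C}\|\le\|f_S\|$. With $h_{A,j}:=\sum_{C:|C|=j}\bar f_{A,C}$, we have
\[
\Delta_s=\sum_{A}\sum_{j\ge1}\binom Nj^{-1}\sum_{I\subset[N],\,|I|=j}h_{A,j}(X_A,Y_I).
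\]
Each $h_{A,j}$ integrates to zero in each of its arguments. Terms with different pairs $(A,I)$ are therefore orthogonal.

The sum defining $h_{A,j}$ has $\binom{T-s}{j-1}\le\binom{T-1}{j-1}$ terms. The Cauchy--Schwarz inequality gives
\[
\EE\Delta_s^2=\sum_{A,j}\binom Nj^{-1}\|h_{A,j}\|^2
\le\sum_{S\ni s}\frac{\binom{T-1}{j(S,s)-1}}{\binom N{j(S,s)}}\,\|f_S\|^2,
\qquad j(S,s):=|S\cap\{s,\dots,T\}| .
\]
For fixed $S$, as $s$ runs through $S$, the number $j(S,s)$ takes each value $1,\dots,|S|$ exactly once. With $\rho=T/N$,
\[
\frac{\binom{T-1}{j-1}}{\binom Nj}=\frac jT\,\frac{\binom Tj}{\binom Nj}\le\frac{j\rho^j}T .
\]
Summing over $s$ and applying Cauchy--Schwarz once more,
\[
\EE V^2\le T\sum_{s=1}^T\EE\Delta_s^2
\le\sum_{j\ge1}j\rho^j\sum_{S\ne\varnothing}\|f_S\|^2
=\frac{\rho}{(1-\rho)^2}\Var f(X).
\]
Finally, $\rho/(1-\rho)^2=r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:doob}]
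The process $\widehat M_t+\sum_{s\le t}\Delta_s$ is an $(\mathcal H_t)$-martingale, and $\widehat M_T=f(X)$. Hence, for every stopping time $\sigma\le T$,
\begin{equation}\label{eq:rep}
\widehat M_\sigma=\EE\Bigl[f(X)+\sum_{s>\sigma}\Delta_s\Bigm|\mathcal H_\sigma\Bigr].
\end{equation}
Since $\EE[f(X)\mid\mathcal H_t]=M_t$, it follows that $|\widehat M_t-M_t|\le\EE[V\mid\mathcal H_t]$. Doob's $L^2$ inequality and Lemma~\ref{lem:drift} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ville}]
Let $G=\{\max_t\widehat M_t\ge\theta\}$, $\pi=\PP(G)$ and $a=\EE f(X)$. Let $\sigma$ be the first crossing time, with $\sigma=T$ if there is no crossing. Then $G\in\mathcal H_\sigma$. Since $0\le f\le1$, we have $\Var f(X)\le a$. By \eqref{eq:rep}, Cauchy--Schwarz and Lemma~\ref{lem:drift},
\[
\theta\pi\le\EE[\widehat M_\sigma\mathbf 1_G]\le a+\EE[V\mathbf 1_G]\le a+\sqrt{\pi ra}.
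\]
Solving this quadratic inequality in $\sqrt\pi$ gives $\pi\le K(r,\theta)a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
We use the limited independence of random polynomials \citep{joffe1974}. Fix a prime $p\ge\max\{1/a,T^2/\delta\}$. For a polynomial $g$ over $\mathbb F_p$ of degree less than $T$, let $g_{T-1}$ be its coefficient of degree $T-1$. Let $P^g$ be the law of $(u,g(u),w)$, where $u$ and $w$ are independent and uniform on $\mathbb F_p$.

Let $f=1$ if $u_1,\dots,u_T$ are distinct and $w_1$ equals the coefficient of degree $T-1$ of the interpolating polynomial. Let $f=0$ otherwise. Its size is at most $1/p$ under every $P^g$. Under the alternative that sets $w_1=g_{T-1}$, we have $M_1\ge1-T^2/p$.

If $g$ is uniformly random, then $g_{T-1}$ is uniform and independent of the values of $g$ at any $N+1\le T-1$ points. After averaging over $g$, the null and alternative laws of $(Y,X_1)$ therefore coincide. The average probability of rejecting by time $1$ under the alternative is at most $\alpha$, so the same holds for some $g$.
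\end{proof}

\section{Proofs for Sections~\ref{sec:cal} and~\ref{sec:power}}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let $f(x)=\mathbf 1\{Z_T(x)>q_a(Y^0,x)\}$. The pool $W=(Y^0,X)$ is exchangeable and $q_a$ is symmetric, so
\[
\EE f(X)=\EE\,\mu_W(q_a(W))\le a .
\]
Suppose $Z_t>\widehat c_t$. For at least a fraction $\theta$ of the subsets $I$, and for every ordering of $Y_I$,
\[
Z_T(X_{1:t},Y_I)\ge Z_t>\widehat c_t\ge q_a(Y^0,X_{1:t},Y_I).
\]
Thus $\widehat M_t\ge\theta$, where the completions are drawn from $Y$. Apply Theorem~\ref{thm:ville} conditionally on $Y^0$, and then average over $Y^0$.
\end{proof}

The next lemma rests on a comparison of hypergeometric and binomial laws. Related bounds appear in \citet{duembgen2021}.

\begin{lemma}\label{lem:pool}
Let $W$ consist of $m=T+N_0$ independent points, of which $n\le T$ have law $Q$ and the rest have law $P$. With $\varepsilon=n/m$,
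\[
\EE\mu_W(c)\le(1+T/N_0)F_{P_\varepsilon}(c),
\qquad
\Var\mu_W(c)\le\frac Tm\,\EE\mu_W(c).
\]
\end{lemma}

\begin{proof}
Let $G_i$ be the probability that $Z_T>c$ when $i$ uniformly chosen positions have law $Q$ and the others have law $P$. Let $b_k$ be the mass function of $\mathrm{Bin}(k,\varepsilon)$. Then
\[
F_{P_\varepsilon}(c)=\sum_ib_T(i)G_i,
\qquad
\EE\mu_W(c)=\sum_i\frac{b_{N_0}(n-i)}{b_m(n)}\,b_T(i)G_i .
\]
The identity
\[
(k+1)b_k(j)=(k+1-j)b_{k+1}(j)+(j+1)b_{k+1}(j+1)
\]
shows that $(k+1)\max_jb_k(j)$ is nondecreasing in $k$. Since $n$ is a mode of $b_m$, the ratio $b_{N_0}(n-i)/b_m(n)$ is at most $(m+1)/(N_0+1)\le1+T/N_0$. This proves the first bound.

For the second, write $\mu_W(c)=\operatorname{avg}_\iota g_\iota$, where $g_\iota$ is the indicator attached to the index tuple $\iota$. Use the orthogonal decomposition in the independent variables $W_1,\dots,W_m$. For $S\ne\varnothing$, the component $(g_\iota)_S$ vanishes unless $\iota$ contains $S$. This happens for at most a fraction $T/m$ of the tuples. By Cauchy--Schwarz,
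\[
\bigl\|(\mu_W(c))_S\bigr\|^2\le\frac Tm\operatorname*{avg}_\iota\|(g_\iota)_S\|^2 .
\]
Sum over $S\neq\varnothing$ and use $\Var g_\iota\le\EE g_\iota$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power} and Corollary~\ref{cor:main}]
If $\widehat c_t>c$, then \eqref{eq:boundary} fails for more than a fraction $1-\theta$ of the subsets $I$. Every completed pool is distributed as $W$ in Lemma~\ref{lem:pool}, with $n=t-\tau$. Also, $q_a(W)>c$ if and only if $\mu_W(c)>a$. Markov's inequality gives
\[
\PP_\tau(\widehat c_t>c)\le\frac{\PP(\mu_W(c)>a)}{1-\theta}.
\]
By Lemma~\ref{lem:pool}, Markov's inequality now yields \eqref{eq:power1} and Chebyshev's inequality yields \eqref{eq:power2}.

In the corollary, $r=2$ and $K(2,1/2)<12$, so the level is at most $\alpha$. The event $\{Z_t>c,\ \nu>t\}$ implies $\widehat c_t\ge Z_t>c$. Hence \eqref{eq:main} follows from \eqref{eq:power1}.
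\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Put $D=N+n$, $J=\lfloor T/D\rfloor$ and $t_j=jD$ for $1\le j\le J$. Fix a prime $p\ge36(N+T)^2$. Observations are triples $(u,v,w)\in\mathbb F_p^2\times\{0,1\}$. Let $B_j$ be the event that $w=1$ at each of the stream times $t_j-n+1,\dots,t_j$. Set $S_{t_j}=j$ if $B_j$ occurs and no polynomial of degree less than $t_j-1$ passes through the first $t_j$ stream points $(u,v)$. In all other cases, and at all other times, set $S_t=0$.

\emph{Step 1: alternatives that the rule must detect.} Fix $j$ and a polynomial $g$ of degree less than $N+t_j$. Under $P$, let $u$ be uniform, let $v=g(u)$, and let $w$ be an independent fair bit. Let $Q$ be the same law with $w=1$. Take $t=t_j$ and $\tau=t_j-n$, so that $\varepsilon=n/(2T)$.

For $i>j$ we have $\deg g<t_i-1$, so $S_{t_i}=0$ under $P_\varepsilon$. Consequently,
\[
F_{P_\varepsilon}(j-1)\le P_\varepsilon^T(B_j)=\Bigl(\frac{1+\varepsilon}2\Bigr)^n\le2^{-n}e^{n^2/(2T)}\le e\,2^{-n}\le\frac\alpha\kappa .
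\]
By \eqref{eq:price}, $\PP_\tau(S_{t_j}=j,\ \nu>t_j)\le1/4$ for every such $g$.

\emph{Step 2: comparison with a single null.} Let $\PP_*$ be the null under which all observations are uniform on $\mathbb F_p^2\times\{0,1\}$. Draw $g$ uniformly among the polynomials of degree less than $N+t_j$. Its values at $N+t_j$ distinct points are independent and uniform. The averaged law of the data available at time $t_j$ is therefore within total variation distance $(N+T)^2/p$ of $\PP_*(\cdot\mid B_j)$.

Under $\PP_*$, if $u_1,\dots,u_{t_j}$ are distinct, a polynomial of degree less than $t_j-1$ fits the points with probability $1/p$. Hence $\PP_*(S_{t_j}\ne j\mid B_j)\le(T^2+1)/p$. Combining these bounds,
\[
\PP_*(\nu>t_j\mid B_j)\le\frac14+\frac{3(N+T)^2}p\le\frac13 .
\]

\emph{Step 3: summing false alarms.} The event $B_j$ is independent of $\{\nu\le t_j-n\}$, which has probability at most $\alpha\le1/6$. Thus
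\[
\PP_*(t_j-n<\nu\le t_j)\ge2^{-n}\Bigl(\frac23-\frac16\Bigr)\ge\frac{\alpha}{4e\kappa}.
\]
These time intervals are disjoint, so the level constraint gives $J\le4e\kappa<11\kappa$. Therefore $T/(N+n)<J+1\le12\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b) and (c)]
Use the sample space $\{0,1,\star\}$. Let $S_t=1$ if $\star$ has appeared by time $t$, or if $t=T$ and all observations equal $1$. Let $S_t=0$ otherwise.

For (b), take $P=\delta_0$, $Q=\delta_1$, $\tau=0$ and $t=T$. Since $n\le T$, we have $F_{P_{1/2}}(0)=2^{-T}\le\alpha/\kappa$. Given an all-zero reference sample, the rule must therefore raise an alarm on the all-one stream with probability at least $3/4$. This requires $b_s<0$ for some $s<T$, or $b_T<1$. In either case, every stream containing $\star$ also triggers an alarm.

For (c), take $P=\delta_0$, $Q=\delta_\star$ and $\tau=t-1$. Then $F_P(0)=0$. Given an all-zero reference sample and a stream that begins $0,\dots,0,\star$, the rule must raise an alarm with probability at least $3/4$.

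In both cases, the null law $(1-q)\delta_0+q\delta_\star$ gives
\[
\alpha\ge\tfrac34(1-q)^N\{1-(1-q)^T\}.
\]
Choose $q$ with $(1-q)^T=N/(N+T)$. Then $(1-q)^N\ge1/e$, and so
\[
\alpha\ge\frac{3T}{4e(N+T)}\ge\frac{T}{4(N+T)}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:app}}

\begin{proof}[Proof of Proposition~\ref{prop:mc}]
Given $Y^0$, let $f(x)$ be the probability that $Z_T(x)$ strictly exceeds the maxima of $B$ independent trajectories drawn from the pool $(Y^0,x)$. Under the null, the $B+1$ maxima are exchangeable. Hence $\EE f(X)\le1/(B+1)\le\alpha/12$.

Given the data, the votes at time $t$ are independent. Each has probability at most $\widehat M_t$, because completing the stream can only increase its maximum. Theorem~\ref{thm:ville}, applied conditionally on $Y^0$, and Hoeffding's inequality give
\[
\PP(\nu\le T)\le\PP\bigl(\max_t\widehat M_t\ge\tfrac12\bigr)+Te^{-R/8}
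\le\frac{11.66\,\alpha}{12}+\frac\alpha{36}<\alpha .
\]

For power, call a round \emph{bad} if one of its $B$ maxima exceeds $c$. By Lemma~\ref{lem:pool}, a round at time $t$ is bad with probability at most $2BF_{P_\varepsilon}(c)\le24F_{P_\varepsilon}(c)/\alpha$. On $\{Z_t>c,\ \nu>t\}$, more than $R/4$ rounds are bad. Markov's inequality gives the constant $96$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cusum}]
Let $\varepsilon=n/(2T)$, so that $\EE_{P_\varepsilon}e^{\lambda\ell}\le e^{\varepsilon A}$. For fixed $t$, the process
\[
\exp\Bigl\{\lambda\sum_{i=t-k+1}^t\ell(X_i)-k\varepsilon A\Bigr\}
\]
is a supermartingale in $k$ under $P_\varepsilon$. Ville's inequality and a union bound over $t$ give
\[
F_{P_\varepsilon}(c)\le Te^{-\lambda c+L\varepsilon A}\le Te^{-\lambda c+A/2}.
\]
Take $c=(1+\delta)\log(T/\alpha)/\lambda$. The right side of \eqref{eq:main} at $t=\tau+n$ is then at most $48e^{A/2}(\alpha/T)^\delta$, which tends to zero. By the law of large numbers, $\PP_\tau(Z_{\tau+n}>c)\to1$, uniformly in $\tau$.
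\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
For $n_k\ge20$ we have $n_k/10\le d_k\le n_k/7$. The upper bound gives $6d_k\le n_k-d_k$, so the reference sample and the epoch's stream are disjoint. The lower bound gives $0.9t>n_k-d_k$ for $t>n_k$, so $S_t$ is a function of the epoch's stream. Corollary~\ref{cor:main} therefore applies in each epoch, and the levels sum to $\alpha$.

If $\tau\ge0.9t$, the reference sample precedes the change, and \eqref{eq:main} applies with $\varepsilon=(t-\tau)/(4d_k)$. The crossing probability within one epoch is at most the crossing probability over all times $s>20$. Since $n_{k+1}\ge1.1\,n_k$, we have $k+1\le11\log t$. Finally, $t\le11d_k$ gives the bound on $\varepsilon$.
\end{proof}

\end{document}
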